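# Identifiability of mixed additive noise models with unrestricted categorical mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identifiability results for causal graphs over continuous and categorical variables typically restrict how a categorical variable may depend on its parents. We remove this restriction from the mixed additive noise model. Under explicit conditions on the continuous equations, the parents, function and noise law of every continuous variable are identifiable, provided that the categorical probabilities contain no tie of a specific form. For additive categorical effects, this characterizes exactly the contingency tables that guarantee identifiability. Under faithfulness, the whole graph is then identifiable if and only if no edge between two categorical variables is covered. We also give a population algorithm that uses quadratically many mixture tests, and prove that methods based on residual and conditional independence tests need exponentially many.

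## 1 INTRODUCTION

Datasets in medicine, economics and biology often record continuous measurements together with class labels. Causal discovery asks which of these variables act on which. Conditional independences answer the question only up to Markov equivalence, so further structure is needed. For continuous data, additive noise supplies it [Shimizu et al., 2006, Zhang and Hyvärinen, 2009, Peters et al., 2014].

Yao et al. [2025] extended this approach to mixed data. In their mixed additive noise model (MANM), continuous variables have additive noise, and each categorical variable is the argmax of noisy utilities. Their multivariate identifiability result (Corollary 4) assumes a class of utilities for which two reversal equations, their conditions (4) and (5), fail. This is a real restriction, because an argmax model with free utilities can represent every positive conditional distribution, including any obtained from Bayes' rule. The guarantee for their algorithm MERIT (Theorem 3) further assumes identifiable noise mixtures, additive categorical effects and several dependence conditions on residuals. The algorithm searches over subsets of the categorical variables.

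We ask what can be identified when the utilities are arbitrary, in the true model and in every competitor.

**Related Work.** Zeng et al. [2022] study linear models with binary variables, and Li et al. [2022] study nonlinear models with Gumbel utility noise. Bodik and Chavez-Demoulin [2025] work with prescribed parametric families of conditionals. More recently, Mishra and Mitra [2026] oriented edges between ordered-logit and exponential-family nodes at all parameter values, assuming linear predictors and known links. Maeda et al. [2025] treat one continuous and one discrete variable, using monotone threshold mechanisms and a genericity assumption. None of these results gives the equivalence class of a multivariate model with free categorical mechanisms.

Our proof sums out the categorical variables, which produces mixtures of regressions. Hu et al. [2018] studied bivariate mixtures whose latent label is independent of the cause. Here the weights depend arbitrarily on the cause. Christiansen and Peters [2020] use switching regressions with data from several environments. We borrow sink elimination from Peters et al. [2014]. Tails were used for causal discovery by Gnecco et al. [2021], in linear models with heavy-tailed noise. Our tie condition has a precursor in the unequal-marginals assumption for binary pairs [Yao et al., 2025, Corollary 1].

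**Contributions.** We keep the mixture-identifiability assumption on the noise, and drop conditions (4) and (5), additivity and the residual conditions. In exchange, we impose tail conditions on the continuous equations and exclude ties. Our contributions are:

- Give explicit conditions under which no finite mixture of regressions can reverse a continuous edge (Theorem 1).
- Identify every continuous equation, including its categorical parents, without faithfulness, and show that the tie condition is sharp (Theorem 2).
- Determine the full equivalence class, with a necessary and sufficient graphical criterion for uniqueness (Corollary 1).
- Under a faithfulness-type assumption, replace the subset search by quadratically many tests, which is impossible with independence tests alone (Theorem 3 and Proposition 2).

## 2 BACKGROUND

**Preliminaries.** We observe $V=(X,Y)$. The vector $X=(X_j)_{j\in C}$ has $p_1$ real coordinates, and $Y=(Y_k)_{k\in D}$ has $p_2$ categorical coordinates and takes values in a finite product set $\mathcal Y$. In a directed acyclic graph (DAG) $\mathcal G$, the parent set of $j$ is $\mathbf{PA}_j$, and $C_j=\mathbf{PA}_j\cap C$. We write $\mathcal L(\cdot\mid\cdot)$ for a conditional law and $*$ for convolution.

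**Markov Equivalence.** An edge $i\to j$ is *covered* if $\mathbf{PA}_j=\mathbf{PA}_i\cup\{i\}$. We use the following theorem of Chickering [1995]. Reversing a covered edge gives a Markov equivalent DAG. Conversely, any two Markov equivalent DAGs are joined by a sequence of covered reversals that involves only the edges on which they disagree.

**Noise Tails.** A positive continuous density $q$ on $\mathbb R$ is *regular* if:

1. its score $s_q=(\log q)'$ exists and is continuous outside a compact set;
2. $s_q$ has a limit in $[-\infty,\infty]$ at each end of the line;
3. at an end where this limit is infinite, $s_q(u+c)/s_q(u)\to1$ locally uniformly in $c$.

A tail is *heavy*, *exponential* or *light* according as the limit is zero, finite and nonzero, or infinite. We say that $q$ has *Gaussian order* if $|s_q(u)|=|u|^{1+o(1)}$ as $|u|\to\infty$. Gaussian, Laplace, logistic and Student densities are regular. So are finite Gaussian mixtures and densities proportional to $e^{-|u|^\beta}$, $\beta>0$.

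## 3 MIXED MODELS WITH FREE UTILITIES

**Definition 1** (MANM). *A MANM on $\mathcal G$ consists of the assignments*

$$X_j:=f_j(X_{C_j},Y)+N_j,\qquad Y_k:=\arg\max_m\big(u_{k,m}(V_{\mathbf{PA}_k})+N_{k,m}\big), \tag{1}$$

*with mutually independent noises. Each $f_j$ is continuous and depends on exactly the parents of $j$, and $N_j$ has a regular density $q_j$. The utilities $u_{k,m}$ are arbitrary measurable functions, and the $N_{k,m}$ have positive densities.*

The joint density is positive. Every positive conditional distribution for $Y_k$ is allowed: take Gumbel noise and let the utilities be the log-probabilities. We call the functions $f_j(\cdot,y)$, $y\in\mathcal Y$, the *branches* of $f_j$. Categorical effects are *additive* if the branches differ by constants. All proofs are in Appendix B.

### 3.1 Bivariate Identifiability

Once $Y$ is summed out, a continuous variable follows one of its branches at random, with weights over which we have no control. We therefore need continuous edges whose direction is determined for all weights.

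**Definition 2** (Rigidity). *Let $q$ be regular, and let $f_1,\dots,f_K:\mathbb R\to\mathbb R$ be continuous and not all constant. Put $\overline f=\max_kf_k$ and $\underline f=\min_kf_k$. The system $(q;f_1,\dots,f_K)$ is rigid if at least one of the following holds.*

- **(R1)** *$q$ has a heavy tail.*
- **(R2)** *The right tail of $q$ is light and $\overline f$ is not a maximum of finitely many affine functions, or the left tail is light and $\underline f$ is not a minimum of finitely many affine functions.*
- **(R3)** *Both tails are exponential, $\overline f-\underline f$ is bounded, $\liminf_{|t|\to\infty}|f_1(t)/t|>0$, and $f_1(t)/|t|$ has no finite limit as $|t|\to\infty$.*
- **(R4)** *$f_k(t)=\gamma t+c_k$ for all $k$, and $q$ does not have Gaussian order.*

**Theorem 1.** *Let $(q;f_1,\dots,f_K)$ be rigid and let $r$ be any regular density. No probability density $h$ on $\mathbb R^2$ satisfies*

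$$h(x,t)=\sum_{k=1}^Ka_k(t)\,q(x-f_k(t))=\sum_{l=1}^Lb_l(x)\,r(t-g_l(x))\quad\text{a.e.} \tag{2}$$

*with $L$ finite and with measurable functions $a_k>0$, $b_l>0$ and $g_l$.*

**Assumption 1.** *For each edge $j\to i$ between continuous nodes, $q_i$ and the branches of $f_i$, viewed as functions of $x_j$, form a rigid system for a non-null set of values of the other continuous parents of $i$.*

The assumption holds in each of the following settings, which may be combined in one graph.

| Noise of the child | Sufficient condition on the edge |
|---|---|
| Student, Cauchy, or any regular density with a heavy tail | None |
| $\propto e^{-\lvert u\rvert^\beta}$ with $\beta\notin\{1,2\}$ | Additive categorical effects |
| Gaussian | Additive effects and a function that is not affine in $x_j$; more generally (R2) |
| Laplace or logistic | Bounded differences between branches, and a branch that is a nonconstant polynomial, or piecewise linear with outer slopes that are nonzero and not opposite |

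### 3.2 Multivariate Identifiability

The second assumption is identifiability of finite mixtures [Yakowitz and Spragins, 1968], as in Assumption 2 of Yao et al. [2025]. It also fixes the location of each noise.

**Assumption 2.** *The densities $q_j$ belong to a known class $\mathcal N$ of regular densities with the following property. If $q,q'\in\mathcal N$ and $\lambda*q=\lambda'*q'$ for finitely supported probability measures $\lambda,\lambda'$, then $q=q'$.*

For example, $\mathcal N$ may contain all centred Gaussian, Laplace, logistic and Student laws at once. For two distinct members, the ratio of characteristic functions $|\hat q/\hat q'|$ has a limit in $[0,\infty]\setminus\{1\}$ at infinity, whereas $\limsup|\hat\lambda|=\limsup|\hat\lambda'|=1$.

One obstruction remains. Suppose that $X=Y_1+N$, and that $Y_2$ is drawn afresh from $\mathcal L(Y_1\mid X)$. Then $Y_1\to X\to Y_2$ and $Y_2\to X\to Y_1$ generate the same law, whatever the noise. Here $Y_1$ and $Y_2$ have equal marginals. The next definition describes the general form of this coincidence.

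**Definition 3** (Tie). *A positive distribution $\pi$ on $\mathcal Y$ has a tie if there are pairwise disjoint sets $A,B,T\subseteq D$, a value $y_T$, and nonempty proper subsets $E\subset\mathcal Y_A$ and $E'\subset\mathcal Y_B$ such that*

$$\pi(Y_A\in E\mid Y_T=y_T)=\pi(Y_B\in E'\mid Y_T=y_T).$$

*The set $T$ may be empty.*

Tables with a tie lie in finitely many hyperplanes. Two binary variables have a tie exactly when their marginals agree up to relabelling. We call $f_j$ *non-crossing* if any two branches that agree at one point agree everywhere. Additive effects are non-crossing.

**Theorem 2** (Main result). *Let $\mathcal M$ be a MANM satisfying Assumption 1, and let $\mathcal M'$ be any MANM with the same law. Primes refer to $\mathcal M'$.*

*(a) $C'_j=C_j$ for every $j\in C$.*

*(b) If both models satisfy Assumption 2 with the same class, then $q'_j=q_j$ for every $j\in C$. Moreover $f'_j=f_j$, and hence $\mathbf{PA}'_j=\mathbf{PA}_j$, whenever one of the following holds in $\mathcal M$:*

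- *(i) $j$ has no categorical parent, or no categorical descendant;*
- *(ii) $f_j$ is non-crossing and $\mathcal L(Y)$ has no tie;*
- *(iii) $\mathcal L(Y\mid X_{C_j}=z)$ has no tie for almost every $z$.*

*(c) Conversely, let $\pi$ be any positive table with a tie. There are two MANMs with the same law and with $\mathcal L(Y)=\pi$ that give different parents to a continuous node. Both satisfy Assumptions 1 and 2 and are non-crossing.*

The competitor need not satisfy Assumption 1, and neither model need be faithful. By (ii) and (c), a contingency table guarantees identifiability of the continuous equations in all non-crossing models satisfying the two assumptions *if and only if* it has no tie. Condition (iii) allows arbitrary interactions, and it holds generically on every graph.

**Proposition 1.** *Write the categorical mechanisms of any MANM with Gumbel noise, and add an intercept $\theta_{k,m}$ to each utility. For Lebesgue-almost every $\theta$, condition (iii) holds at every continuous node.*

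**Corollary 1** (Equivalence class). *Let $\mathcal M$, with graph $\mathcal G$ and law $\mathbb P$, satisfy Assumptions 1 and 2. Suppose that each continuous node satisfies (i), (ii) or (iii). Among MANMs with noise in $\mathcal N$:*

1. *A DAG $\mathcal H$ carries a model of $\mathbb P$ if and only if $\mathbb P$ is Markov to $\mathcal H$ and every continuous node has the same parents in $\mathcal H$ as in $\mathcal G$.*
2. *For every $S\subseteq C$, the law under $do(X_S=x_S)$ is identified for almost every $x_S$.*
3. *If $\mathbb P$ is faithful to $\mathcal G$, the faithful DAGs in item 1 are exactly those reached from $\mathcal G$ by successive reversals of covered edges between categorical nodes. In particular, $\mathcal G$ is the only one if and only if it has no such edge.*

The class in item 3 is the interventional equivalence class of Hauser and Bühlmann [2012] for separate interventions on every continuous variable. Here it is obtained from observational data alone.

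## 4 LEARNING ALGORITHM

To obtain an independent residual, one must in general guess all categorical parents of a variable at once. A mixture test tolerates missing categorical parents, so they can be examined one at a time.

**Definition 4** (Switching). *$X_j$ is $r$-switching given $V_U$ if $\mathcal L(X_j\mid V_U=v)=\nu_v*r$ for almost every $v$, where $\nu$ is a probability kernel and each $\nu_v$ is supported on at most $L$ points, for some $L$ independent of $v$.*

A *mixture test* decides whether this holds for a given $r$, or finds an $r\in\mathcal N$ for which it holds.

**Algorithm 1** Discovery by mixture elimination

1. Set $S:=C$.
2. Find $j\in S$ and $r\in\mathcal N$ such that $X_j$ is $r$-switching given $X_{S\setminus\{j\}}$. Remove $j$ from $S$.
3. Set $R:=\{k\in D: X_j\text{ is }r\text{-switching given }(X_S,Y_k)\}$.
4. Write the conditional density of $X_j$ given $(X_S,Y_R)$ as $r(\cdot-f)$. Output $r$, $f$ and the variables on which $f$ depends.
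5. Return to step 2 unless $S$ is empty.

**Theoretical Guarantees.** Testing variables separately requires a faithfulness-type condition, which replaces the tie condition in this section.

**Assumption 3.** *If $k$ is a descendant of $j\in C$, then $X_j$ is not $q_j$-switching given $(X_{C_j},V_k)$.*

**Theorem 3.** *Under Assumptions 1–3, at the population level, Algorithm 1 returns $q_j$, $f_j$ and $\mathbf{PA}_j$ for every $j\in C$, whichever choices are made in step 2. It uses at most $p_1(p_1+1)/2+p_1p_2$ mixture tests and $p_1$ regressions.*

The tests used by MERIT cannot achieve a polynomial count. With one continuous variable $X$, a *residual test* asks whether $X-\phi(Y_T)$ is independent of $Y_T$ for some function $\phi$.

**Proposition 2.** *Consider MANMs with one continuous variable, standard Gaussian noise and $p_2$ binary variables that satisfy Assumptions 1–3. Any deterministic procedure that finds the parents of $X$ from the yes/no answers of residual tests and conditional independence tests needs at least $2^{p_2}-2$ tests in the worst case.*

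## 5 EXAMPLES

The following examples show that Assumption 1 cannot be weakened to "nonlinear" or to "linear and non-Gaussian".

**Nonlinear Functions.** For $\theta>0$, $\theta\ne1$, let

$$h(x,t)\propto\frac{e^{x+t}}{(1+e^x+e^t+\theta e^{x+t})^2}.$$

Given $t$, the first coordinate is logistic with location $\log\{(1+e^t)/(1+\theta e^t)\}$. By symmetry, there is a nonlinear additive noise model with regular noises in each direction. The growth requirement in (R3) therefore cannot be dropped. This law is a logarithmic transform of a Pareto-conditionals distribution [see Arnold et al., 2001], and the existence of nonlinear exceptions is known from Zhang and Hyvärinen [2009].

**Linear Functions.** Let $(Z_1,Z_2)$ be standard bivariate Gaussian with correlation $\rho\in(0,1)$. Let $\epsilon_1,\dots,\epsilon_4$ be fair bits, independent of each other and of $(Z_1,Z_2)$. Put $Y_1=(\epsilon_3,\epsilon_4)$, $Y_2=(\epsilon_1,\epsilon_2)$ and

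$$X_1=Z_1+\epsilon_1+\rho\epsilon_3+\epsilon_4,\qquad X_2=Z_2+\rho\epsilon_1+\epsilon_2+\epsilon_3.$$

The order $(Y_1,X_1,X_2,Y_2)$ gives a linear MANM with noises $Z_1+\epsilon_1$ and $Z_2-\rho Z_1+\epsilon_2$. The reverse order gives one with noises $Z_2+\epsilon_3$ and $Z_1-\rho Z_2+\epsilon_4$. All four noises are non-Gaussian, yet the edge between $X_1$ and $X_2$ is reversed. Thus "does not have Gaussian order" in (R4) cannot be replaced by "is not Gaussian".

## 6 CONCLUSION

Apart from ties, restrictions on the categorical mechanisms are not needed to identify the continuous equations of a MANM with rigid edges and identifiable noise mixtures. Under faithfulness, they are needed only to resolve covered reversals between categorical variables. Mixture tests also remove the search over subsets of categorical variables.

**Limitations:** We require positive regular densities, which excludes uniform noise. Rigidity is sufficient, but we do not classify all reversible continuous edges. Our hypotheses therefore do not contain every case stated by Yao et al. [2025], although Section 5 shows that some exclusions are unavoidable. The algorithmic results count population-level tests. A mixture test may involve many components, and we give no running-time or finite-sample guarantee.

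# Supplementary Materials

## A PRELIMINARIES

Let $\alpha_\pm$ and $\beta_\pm$ be the limits of $|s_q|$ and $|s_r|$ at $\pm\infty$. By integrability, a regular density vanishes at infinity, and it is eventually decreasing in $|u|$ along any tail that is not heavy. Integrating the score shows that, as $u\to\pm\infty$ and locally uniformly in $c$,

$$\frac{q(u-c)}{q(u)}\to e^{\pm\alpha_\pm c}\ \text{ if }\alpha_\pm<\infty,\qquad \frac1{|s_q(u)|}\log\frac{q(u-c)}{q(u)}\to\pm c\ \text{ if }\alpha_\pm>0. \tag{3}$$

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

**Lemma 1.** *Let $r$ be a density, $\mu$ a finite positive measure and $\lambda$ a finitely supported signed measure. If $\mu*r=\lambda*r$, then $\mu=\lambda$. In particular, distinct translates of $r$ are linearly independent.*

*Proof.* Near zero we have $\hat r\neq0$, so $\hat\mu=\hat\lambda$ there. Hence $\mu$ has finite moments of all orders, equal to those of $\lambda$. Integrating $\prod_{c\in\operatorname{supp}\lambda}(u-c)^2$ shows that $\mu$ is supported on $\operatorname{supp}\lambda$. Polynomial interpolation gives equality of the masses. For the last claim, take $\mu=0$. □

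**Lemma 2.** *Let $r$ be regular and $H_n(t)=\sum_{l=1}^Lw_{ln}r(t-g_{ln})$, with $w_{ln}>0$ and $L$ fixed.*

*(a) If $H_n\to H$ a.e. and $H$ is finite, then a.e.*

$$H(t)=(\lambda*r)(t)+\eta_+e^{-\beta_+t}+\eta_-e^{\beta_-t}, \tag{4}$$

*where $\lambda\ge0$ is finitely supported, $\eta_\pm\ge0$, and a term with infinite rate is absent.*

*(b) If $\Lambda_n\to\infty$ and $\Lambda_n^{-1}\log H_n\to F$ a.e., with $F$ finite, then $F$ is a.e. a maximum of finitely many affine functions. If $r$ has no light tail, $F$ is a.e. constant.*

*Proof.* We pass to subsequences freely. Let $H_{ln}$ be the $l$th summand, and assume that each $g_{ln}$ converges in $[-\infty,\infty]$. Put $\sigma_{ln}=s_r(-g_{ln})$ if $-g_{ln}$ runs into a light tail, and $\sigma_{ln}=0$ otherwise. By (3), for fixed $t,t'$,

$$\log H_{ln}(t)-\log H_{ln}(t')=\sigma_{ln}(t-t')(1+o(1))+O(1). \tag{5}$$

Fix a point $t_0$ at which the assumed convergence holds.

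(a) Suppose $|\sigma_{ln}|\to\infty$. Given $t$, choose a convergence point $t'$ on the side of $t$ that makes (5) tend to $-\infty$. Since $H_{ln}(t')$ is bounded, $H_{ln}(t)\to0$. For every other $l$, assume that the bounded sequence $H_{ln}(t_0)$ converges. Then $H_{ln}$ tends to a multiple of a translate of $r$ if $g_{ln}$ has a finite limit. Otherwise, by (3), it tends to a multiple of one of the two exponentials.

(b) Put $\phi_{ln}=\Lambda_n^{-1}\log H_{ln}$, so that $\max_l\phi_{ln}\to F$ a.e. Assume $\sigma_{ln}/\Lambda_n\to\sigma_l\in[-\infty,\infty]$. If $\sigma_l$ is infinite, the same choice of $t'$ gives $\phi_{ln}(t)\to-\infty$. Otherwise assume $\phi_{ln}(t_0)\to c_l\in[-\infty,\infty)$. Then (5) gives $\phi_{ln}(t)\to c_l+\sigma_l(t-t_0)$. Without a light tail, every $\sigma_l$ is zero. □

For an identity of the form (2), define

$$\mu_t=\sum_ka_k(t)\delta_{f_k(t)},\qquad\nu_x=\sum_lb_l(x)\delta_{g_l(x)},\qquad\bar\mu=\int\mu_t\,dt,\qquad\bar\nu=\int\nu_x\,dx.$$

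The marginal densities of $h$ are $a=\sum_ka_k=\bar\nu*r$ and $b=\sum_lb_l=\bar\mu*q$.

**Lemma 3.** *Suppose (2) holds with $q,r$ regular and $f_k,g_l$ measurable. If $\bar\mu$ is supported on $m$ points, then $\bar\nu$ is supported on at most $mL$ points. The symmetric statement also holds.*

*Proof.* Let the points be $c_1,\dots,c_m$, so that $h(x,t)=\sum_k\mu_t\{c_k\}\,q(x-c_k)$. For almost every $x$, identity (2) holds for almost every $t$. By Lemma 1 and continuity, we can choose such points $x_1,\dots,x_m$ with the matrix $(q(x_n-c_k))$ invertible. Solving the linear system gives $\mu_t\{c_k\}=(\rho_k*r)(t)$ a.e., with signed measures $\rho_k$ supported on $Z=\bigcup_n\operatorname{supp}\nu_{x_n}$. Lemma 1 then gives $\nu_x=\sum_kq(x-c_k)\rho_k$ for almost every $x$. So $\bar\nu$ is supported on $Z$. □

## B PROOFS

### B.1 Theorem 1

Suppose that (2) holds, and put $\overline g=\max_lg_l$ and $\underline g=\min_lg_l$. Limits in one variable are taken along sequences that avoid the relevant null sets. By Fubini's theorem, (2) then holds along the whole sequence for almost every value of the other variable.

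*Step 1: neither density has a heavy tail.* If $r$ has one, then $h(x,t_n)/r(t_n)\to b(x)$ along that tail. Apply Lemma 2(a) to $q$. Since $b$ is integrable, the exponential terms vanish, and $\bar\mu*q=b=\lambda*q$. By Lemma 1, $\bar\mu$ is finitely supported. If instead $q$ has a heavy tail, the same argument makes $\bar\nu$ finitely supported, and Lemma 3 then does the same for $\bar\mu$.

In both cases each continuous function $f_k$ takes finitely many values, so it is constant. This contradicts Definition 2 and settles (R1).

*Step 2: light tails.* If the right tail of $q$ is light, (3) gives

$$|s_q(x_n)|^{-1}\log\{h(x_n,t)/q(x_n)\}\to\overline f(t)\qquad(x_n\to+\infty). \tag{6}$$

For a light left tail, the limit as $x_n\to-\infty$ is $-\underline f(t)$. Lemma 2(b) and continuity now settle (R2). The analogue of (6) holds for light tails of $r$, with limits $\overline g$ and $-\underline g$.

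*Step 3: two facts for (R3) and (R4).* In both cases $\min_k|f_k(t)|\to\infty$ as $|t|\to\infty$, so

$$h(x,t)\le a(t)\max_kq(x-f_k(t))=o(a(t)). \tag{7}$$

First, *if the right tail of $r$ is light, then $\overline g$ is not a.e. constant.* Indeed, if $\overline g=d$ a.e., then $a(t)=(\bar\nu*r)(t)\le r(t-d)$ for large $t$. But $h(x,t)\ge\min_lb_l(x)\,r(t-d)$, which contradicts (7). The same holds for the left tail and $\underline g$.

Second, along an exponential tail of $q$, the ratio $h(x_n,t)/q(x_n)$ tends to

$$H_\pm(t)=\sum_ka_k(t)e^{\pm\alpha_\pm f_k(t)}\asymp a(t)e^{\pm\alpha_\pm f_1(t)}. \tag{8}$$

By Lemma 2(a), this function has the form (4).

*Step 4: case (R3).* Since $q$ has no light tail, a light tail of $r$ would make $\overline g$ or $\underline g$ constant by Lemma 2(b), contrary to Step 3. Both tails of $r$ are therefore exponential.

Let $H>0$ have the form (4). As $t\to+\infty$, the ratio $\log H(t)/|t|$ tends to $\beta_-$ if $\eta_->0$, and to $-\beta_+$ otherwise. As $t\to-\infty$, it tends to $\beta_+$ if $\eta_+>0$, and to $-\beta_-$ otherwise. By (8),

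$$(\alpha_++\alpha_-)f_1=\log H_+-\log H_-+O(1).$$

Hence $f_1(t)/|t|$ converges at each end to $0$ or $\pm\kappa$, where $\kappa=(\beta_++\beta_-)/(\alpha_++\alpha_-)$. By (R3), the two limits are nonzero and different, so one is $\kappa$ and the other is $-\kappa$.

The limit $\kappa$ forces a nonzero exponential term in $H_+$, and the limit $-\kappa$ forces one in $H_-$. Since $a^{\alpha_++\alpha_-}\asymp H_+^{\alpha_-}H_-^{\alpha_+}$, we obtain $a(t)\gtrsim e^{\omega t}$ a.e. on $\mathbb R$, for some real $\omega$. This contradicts integrability.

*Step 5: in case (R4), all four tails are light.* Rescale $t$ so that $\gamma=1$. Applying (3) to each summand of the first representation gives, as $t\to\pm\infty$,

$$\log h(x,t)-\log h(x',t)=(x-x')\,s_q(-t)(1+o(1)). \tag{9}$$

If the right tail of $r$ is exponential, the left side converges as $t\to+\infty$, so the left tail of $q$ is exponential. If the right tail of $r$ is light, the left side divided by $|s_r(t)|$ tends to $\overline g(x)-\overline g(x')$. Then $\overline g$ is a.e. affine with a slope $\delta_+\ge0$, and $\delta_+>0$ by Step 3. At the other end, the same reasoning applies to $\underline g$, with a slope $\delta_->0$. Thus, along a light tail of $r$,

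$$s_q(-t)\sim-\delta_\pm s_r(t)\qquad(t\to\pm\infty). \tag{10}$$

The slopes do not depend on the chosen sequence and the scores are continuous, so (10) holds without exceptional values of $t$.

Suppose that the left tail of $q$ is exponential. The function $H_-\asymp a(t)e^{-\alpha_-t}$ has no exponential term in (4), because $a$ is integrable. So $a=o(\lambda*r)$ as $t\to-\infty$. With (7), this gives

$$r(t-\underline g(x))=o\big((\lambda*r)(t)\big)\qquad(t\to-\infty)$$

for almost every $x$. By (3), this is false if the left tail of $r$ is exponential. If that tail is light, $\underline g$ has positive slope, and the statement is false whenever $\underline g(x)<\min\operatorname{supp}\lambda$.

Hence the left tail of $q$ is light. Reflecting both variables shows that the right tail is light too. By the discussion after (9), both tails of $r$ are then light.

*Step 6: conclusion of (R4).* The affine functions $\underline g\le\overline g$ must have a common slope $\delta>0$, so $g_l(x)=\delta x+O(1)$. Let $x\to\pm\infty$ in $\log h(x,t)-\log h(x,t')$. By the second representation this equals $(t-t')s_r(-\delta x)(1+o(1))$. By Step 2 it equals $-(t-t'+o(1))s_q(x)$. So $s_r(-\delta x)\sim-s_q(x)$, and (10) yields

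$$s_q(\delta x)\sim\delta\,s_q(x)\qquad(|x|\to\infty).$$

If $\delta\ne1$, put $\psi_\pm(u)=\log|s_q(\pm e^u)|-u$. These functions are continuous for large $u$, and $\psi_\pm(u+\log\delta)-\psi_\pm(u)\to0$. Therefore $\psi_\pm(u)=o(u)$. This says that $q$ has Gaussian order, contrary to (R4).

If $\delta=1$, write $\underline g(x)=x+d$, $c=\max_kc_k$ and $m(\xi)=\int h(t+\xi,t)\,dt$. For almost every large $\xi$ and almost every $t$, monotonicity of the tails gives

$$\min_ka_k(t)\le\frac{h(t+\xi,t)}{q(\xi-c)}\le a(t),\qquad\min_lb_l(t+\xi)\le\frac{h(t+\xi,t)}{r(-\xi-d)}\le b(t+\xi).$$

Integrating the lower bounds gives $q(\xi-c)\lesssim m(\xi)$ and $r(-\xi-d)\lesssim m(\xi)$. The upper bounds then give $h(t+\xi,t)\lesssim m(\xi)\min\{a(t),b(t+\xi)\}$. Integrating once more,

$$1\lesssim\int\min\{a(t),b(t+\xi)\}\,dt.$$

The right side tends to zero as $\xi\to\infty$, a contradiction. □

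### B.2 Theorem 2

Put $W_j=f_j(X_{C_j},Y)$ and $F_j(x)=\{f_j(x_{C_j},y):y\in\mathcal Y\}$. Non-descendants of $j$ are understood to exclude $j$. If $U$ consists of non-descendants of $j$, then $N_j$ is independent of $(W_j,V_U)$, so

$$\mathcal L(X_j\mid V_U)=\mathcal L(W_j\mid V_U)*q_j. \tag{11}$$

If also $C_j\subseteq U$, then $X_j$ is $q_j$-switching given $V_U$. If moreover $U\subseteq C$, positivity shows that the mixing measure has support exactly $F_j$.

Fix a topological order $<$ of $\mathcal G$. Call $S\subseteq C$ *closed* if $C_i\subseteq S$ for every $i\in S$.

**Lemma 4** (Elimination). *Under Assumption 1, let $S$ be closed and $j\in S$. Suppose that $X_j$ is $r$-switching given $X_{S\setminus\{j\}}$, with $r$ regular. Then $S\setminus\{j\}$ is closed, and $X_j$ is $r$-switching given $X_U$, where $U=\{i\in S:i<j\}$.*

*Proof.* We use induction on $|S|$. Let $i$ be the last element of $S$. If $i=j$, both claims are immediate.

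Otherwise, condition on $X_{S\setminus\{i,j\}}=z$. For almost every $z$, the density of $(X_i,X_j)$ has both forms in (2). The first form uses $q_i$, the branches of $f_i$, and the weights $a_y(t)=p(t,y\mid z)>0$. The second comes from the switching hypothesis, after repeating atoms to obtain exactly $L$ positive weights.

Theorem 1 and Assumption 1 force $j\notin C_i$. The branches are therefore constant in $t$. By Lemma 3, $X_j$ is $r$-switching given $X_{S\setminus\{i,j\}}$, with at most $|\mathcal Y|L$ atoms. Apply the induction hypothesis to the closed set $S\setminus\{i\}$. Together with $j\notin C_i$, it gives both claims. □

*Proof of (a).* Fix a topological order of $\mathcal G'$. Let $S_j$ consist of $j$ and its continuous predecessors in this order. By (11) for $\mathcal M'$, $X_j$ is $q'_j$-switching given $X_{S_j\setminus\{j\}}$. Starting from the closed set $C$ and working backwards, Lemma 4 shows that every $S_j$ is closed in $\mathcal G$. It also shows that $X_j$ is $q'_j$-switching given $X_U$, where $U=\{i\in S_j:i<j\}\supseteq C_j$.

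The set $U$ consists of non-descendants of $j$ in both graphs. By (11) for $\mathcal M'$ and Lemma 1, $\mathcal L(W'_j\mid X_U)$ is almost surely finitely supported. The joint density is positive and $f'_j$ is continuous, so no branch of $f'_j$ depends on a continuous coordinate outside $U$. Thus $C'_j\subseteq U$.

Let $\mu_u$ and $\mu'_u$ be the laws of $W_j$ and $W'_j$ given $X_U=u$. Then $\mu_u*q_j=\mu'_u*q'_j$ for almost every $u$. Fixing one such value $u_0$, we get

$$\mu_u*\mu'_{u_0}*q_j=\mu'_u*\mu'_{u_0}*q'_j=\mu'_u*\mu_{u_0}*q_j.$$

Cancel $q_j$ by Lemma 1 and take supports. This gives the equality of sumsets

$$F_j(u)+F'_j(u_0)=F'_j(u)+F_j(u_0)$$

for almost every $u$, and by continuity for every $u$.

If $i\in U\setminus C_j$, the left side does not change with $u_i$. Each branch of $f'_j$ then takes finitely many values as $u_i$ varies, so it is constant in $u_i$. Hence $C'_j\subseteq C_j$. The reverse inclusion follows in the same way.

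*Proof of (b).* The identity $\mu_{u_0}*q_j=\mu'_{u_0}*q'_j$ and Assumption 2 give $q_j=q'_j$. Lemma 1 and continuity then give $F_j=F'_j$ everywhere.

(i) If $j$ has no categorical parent, $F_j$ is a singleton, so $f'_j=f_j$. If $j$ has no categorical descendant, then by (a) $W'_j$ is a function of non-descendants of $j$ in $\mathcal G$. Thus $N'_j=N_j+(W_j-W'_j)$ is a sum of independent terms. Since $N_j$ and $N'_j$ have the same law, Lemma 1 gives $W_j=W'_j$ almost surely, and hence $f_j=f'_j$.

For the other two cases, let $T$ be the set of categorical parents of $j$ common to both graphs. Let $A$ and $B$ be the remaining categorical parents in $\mathcal G$ and $\mathcal G'$. Applying (11) in both models, and then Lemma 1,

$$\mathcal L(W_j\mid X_{C_j}=z,Y_T=y_T)=\mathcal L(W'_j\mid X_{C_j}=z,Y_T=y_T) \tag{12}$$

for every $y_T$ and almost every $z$. Fix $y_T$ and any $y_A^0$, and put $\phi(z)=f_j(z,y_A^0,y_T)$. Define

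$$E_z=\{y_A:f_j(z,y_A,y_T)=\phi(z)\},\qquad E'_z=\{y_B:f'_j(z,y_B,y_T)=\phi(z)\}.$$

By (12), these two events have the same positive probability given $(z,y_T)$.

(iii) If this probability were less than one, it would be a tie. It therefore equals one for almost every $z$. By positivity, $f_j$ and $f'_j$ both equal $\phi(z)$ on the whole slice $Y_T=y_T$. Continuity extends this to every $z$, and $y_T$ was arbitrary.

(ii) Each branch of $f'_j$ is continuous and takes its values in $F_j(z)$. The sets on which it agrees with the distinct branches of $f_j$ are closed and disjoint, and they cover the connected space $\mathbb R^{C_j}$. So it coincides with a single branch of $f_j$. Consequently $E_z$ and $E'_z$ do not depend on $z$. Integrating over $z$ given $y_T$ shows that they have the same positive probability given $y_T$ alone. Since $\mathcal L(Y)$ has no tie, this probability is one, and we conclude as in (iii).

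*Proof of (c).* Take a tie $(A,B,T,y_T^0,E,E')$ with common conditional probability $\rho$. Write $\pi_0=\pi(\cdot\mid Y_T=y_T^0)$ and

$$\psi(y)=\mathbf 1\{y_T=y_T^0,\ y_A\in E,\ y_B\in E'\}\,\frac{\pi_0(y_A)\pi_0(y_B)}{\rho\,\pi_0(y_A,y_B)}.$$

Direct summation gives

$$\mathbb E_\pi[\psi\mid Y_{A\cup T}]=\mathbf 1\{Y_T=y_T^0,Y_A\in E\},\qquad\mathbb E_\pi[\psi\mid Y_{B\cup T}]=\mathbf 1\{Y_T=y_T^0,Y_B\in E'\}.$$

Let $q$ be the standard logistic density and set

$$p(x,y)=\pi(y)\big[q(x)+\psi(y)\{q(x-\varepsilon)-q(x)\}\big].$$

Since $|s_q|\le1$, we have $|q(x-\varepsilon)/q(x)-1|\le e^\varepsilon-1$. For small $\varepsilon>0$, $p$ is therefore a positive density with categorical marginal $\pi$.

Given $Y_{A\cup T}$, the variable $X$ has density $q$ shifted by $\varepsilon\mathbf 1\{Y_T=y_T^0,Y_A\in E\}$. Factorizing in the order $Y_{A\cup T}$, then $X$, then the remaining variables gives a MANM. The same holds with $(B,E')$ in place of $(A,E)$. The node $X$ has a parent in $A$ in the first model and none in the second. Assumption 1 is vacuous, Assumption 2 holds with $\mathcal N=\{q\}$, and all branches are constants. □

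### B.3 Proposition 1

Fix $j\in C$. For each $y$, the product $p^y(x)=\prod_{i\in C}q_i(x_i-f_i(x_{C_i},y))$ is a probability density in $x$. Fix a value $z$ of $X_{C_j}$ at which all the marginals $p^y(z)$ are finite and positive, as is true almost everywhere.

The joint density $p_\theta(z,y)$ is the integral, over the other continuous coordinates, of $p^y$ times a product of softmax probabilities. On the complex region $\max|\operatorname{Im}\theta_{k,m}|<\pi/4$, each softmax is holomorphic and bounded in modulus by $\sqrt2$. So $p_\theta(z,y)$ is real-analytic in $\theta$.

Each of the finitely many possible ties is an equation

$$\sum_{y\in J}p_\theta(z,y)=\sum_{y\in J'}p_\theta(z,y)$$

with distinct sets $J,J'\subseteq\mathcal Y$. Choose $y^0$ in their symmetric difference, and send the intercepts of its levels to $+\infty$. By dominated convergence, $p_\theta(z,y)\to p^{y^0}(z)\mathbf 1\{y=y^0\}$. The equation is therefore not an identity in $\theta$, and its solution set is null. Fubini's theorem completes the proof. □

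### B.4 Corollary 1

1. Necessity follows from Theorem 2 and the Markov property. For sufficiency, factorize $\mathbb P$ along $\mathcal H$. The continuous factors are those of $\mathcal M$, since the parent sets agree. The categorical factors are positive, so they have argmax representations.

2. The interventional density is $p(x,y)/\prod_{j\in S}q_j(x_j-f_j(x_{C_j},y))$, and every term in it is identified.

3. The DAGs to which $\mathbb P$ is Markov and faithful are those Markov equivalent to $\mathcal G$. Such a DAG preserves the parents of all continuous nodes exactly when it differs from $\mathcal G$ only on edges between categorical nodes. Chickering's theorem gives the claim. □

### B.5 Theorem 3

We first prove the following claim. *For $U\supseteq C_j$ with $j\notin U$, the variable $X_j$ is $q_j$-switching given $V_U$ if and only if $U$ contains no descendant of $j$.*

Sufficiency is (11). Conversely, let $\nu$ be a switching kernel given $V_U$. By Lemma 1, its conditional average given $X_{C_j}$ equals $\mathcal L(W_j\mid X_{C_j})$. So $\nu$ is almost surely supported on $F_j(X_{C_j})$. For $k\in U$, its conditional average given $(X_{C_j},V_k)$ therefore has at most $|\mathcal Y|$ atoms. By Assumption 3, $k$ is not a descendant.

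The set $S$ is closed at the start. Whenever it is closed and nonempty, its last element passes step 2. If any pair $(j,r)$ passes, Lemma 4 shows that $S\setminus\{j\}$ is closed. It also shows that $X_j$ is $r$-switching given a set of non-descendants containing $C_j$. Comparing with (11), Assumption 2 gives $r=q_j$.

By the claim, $S\setminus\{j\}$ contains no descendant of $j$, and $R$ is exactly the set of its categorical non-descendants. The regressors in step 4 thus include all parents and no descendant, so the conditional density is $q_j(\cdot-f_j)$. Each round uses at most $|S|+p_2$ tests, which gives the stated count. □

### B.6 Proposition 2

Let $D=\{1,\dots,p_2\}$. For each nonempty $A\subseteq D$, put $B=D\setminus A$ and consider the model

$$Y_A\sim\pi,\qquad X=\sum_{k\in A}2^kY_k+N,\qquad Y_B\sim\kappa(\cdot\mid Y_A,\mathbf 1\{X>0\}).$$

We choose positive tables $(\pi,\kappa)$ with two properties:

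1. No two variables are conditionally independent given any set of other variables.
2. If $T$ meets $B$, every conditional density of $X$ given $Y_T$ jumps at zero.

Each of the finitely many possible failures forces a polynomial in $(\pi,\kappa)$ to vanish. It therefore suffices to avoid each failure separately, at a parameter value that may lie on the boundary. For a pair $Y_k,Y_l$, make one a copy of the other. For a pair $X,Y_k$ with $k\in B$, and for property 2 with $k\in T\cap B$, set $Y_k=\mathbf 1\{X>0\}$. In these constructions, let all remaining bits be fair and independent. For a pair $X,Y_k$ with $k\in A$, let all bits be fair and independent, and compare conditional means. Hence almost every positive $(\pi,\kappa)$ has both properties.

Assumption 1 is vacuous, and Assumption 2 holds for the class consisting of the standard Gaussian. Assumption 3 follows from property 2, because Gaussian mixtures have continuous densities.

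The residual test succeeds for $T=A$. We show that it fails for every other nonempty $T$.

- Suppose $T$ meets $B$. Each conditional density of $X$ has its only discontinuity at zero. If these densities were translates of one another, they would be equal, contrary to property 1.
- Suppose $T\subsetneq A$. By Lemma 1, success would make the laws of $\sum_{k\in A\setminus T}2^kY_k$ given $Y_T$ translates of one another. They share a finite support, so they would be equal. Then $Y_{A\setminus T}$ would be independent of $Y_T$, again contrary to property 1.

Now answer "no" to every nontrivial test. A conditional independence test excludes none of the $2^{p_2}-1$ models, and a residual test excludes at most one. After fewer than $2^{p_2}-2$ tests, two models with different parent sets remain consistent with all the answers. □
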